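\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\Sph}{\mathsf{S}}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Rem}{\mathcal{R}}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Local Stabilization of a Quadrotor UAV with a Payload\\ on a Flexible Cable, Uniformly in the Number of Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flexible cable hanging from a quadrotor UAV is commonly modeled by a chain of $n$ links, and stability is proved for one $n$ at a time. This paper presents a controller with fixed gains for which the decay rate, the overshoot, and the radius of a region of attraction of the full nonlinear model are independent of $n$. The radius is measured by the mean square of the errors and their first three time derivatives, and an initially taut cable stays taut. It is assumed that the payload has positive mass, that the masses and lengths of the links sample smooth profiles, and that the local cutoff frequency of the chain has negative slope from the quadrotor to the payload. A homogeneous cable with equal links satisfies these assumptions. The slope condition is sharp apart from its borderline case. If the slope is positive somewhere, the ratio of overshoot to decay rate grows exponentially with $n$ for every controller that keeps the state and the thrust near hover.
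\end{abstract}

\section{Introduction}

Quadrotor unmanned aerial vehicles (UAV) are used to carry loads on cables, and a cable that is long or heavy bends in flight. Goodarzi, Lee and Lee~\cite{GLL13}, building on~\cite{LLM12}, represented such a cable by $n$ links with spherical joints. Their main result, \cite[Proposition 3]{GLL13}, is that the hanging equilibrium is locally exponentially stable when a stabilizing linear feedback of all the links is combined with a sufficiently fast attitude loop. The separation of time scales was removed, and integral action was added, in~\cite{GLL15}. Differential flatness and tracking for the same model are studied in~\cite{KWS18}.

These results, however, treat each $n$ separately. The number of links is chosen by the modeler, and a faithful model requires it to be large. If the decay rate or the region of attraction collapses as $n$ grows, then little has been learned about the cable. This danger is real. Finite-difference strings on uniform grids carry short waves that barely move, and boundary observability and stabilization are not uniform in the mesh size~\cite{IZ99,TZ07}.

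There are three related lines of work. First, the \emph{linear} continuum model of a crane with a heavy cable has been stabilized exponentially~\cite{AC00} and in finite time~\cite{WAR21}, and the chain without a load has been stabilized at an assigned rate~\cite{Krs26}. Second, for \emph{linear} difference schemes, Ervedoza, Marica and Zuazua~\cite{EMZ16} showed that suitably graded meshes restore uniform observability. Uniform decay under boundary damping for suitable variable coefficients is obtained in~\cite{FD26}, and the trapping of short waves by other meshes is described in~\cite{BMZ18}. Third, for the \emph{nonlinear} chain without gravity or control, Preston~\cite{Pre11} proved estimates that are uniform in $n$ on a short time interval.

In this paper, we prove local exponential stability of the full nonlinear quadrotor model with constants that do not depend on $n$ (Proposition~\ref{prop:main}). The gains are arbitrary positive numbers, no separation of time scales is needed, and the thrust and the moment obey bounds that are also independent of $n$. The result holds for a payload of positive mass and a smoothly subdivided cable whose local cutoff frequency has negative slope toward the payload. The region of attraction is a ball in a norm containing time derivatives of the errors. To our knowledge, no stability theorem uniform in $n$ was previously available for the nonlinear chain.

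The second part of the paper shows that the slope condition cannot be dropped. If the slope is positive anywhere, then every controller operating near hover has a ratio of overshoot to decay rate that is exponentially large in $n$ (Proposition~\ref{prop:conv}).

Several ingredients come from the works above. Backstepping through a velocity boundary condition is due to~\cite{AC00}. That a gradient of the cutoff frequency drives short waves to the boundary is the idea of~\cite{EMZ16}; here the gradient is supplied by the weight of the cable. The tension equation is that of~\cite{Pre11} with different boundary terms. The new ingredients are a feedback that costs no derivative in the tension equation, and a strict Lyapunov function for the nonlinear chain whose bounds do not depend on $n$.

Section~\ref{sec:DM} describes the model, and Sections~\ref{sec:SM} and~\ref{sec:CS} develop the controller and state the results. Examples follow in Section~\ref{sec:EX}, and the proofs are collected in the Appendix.

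\section{Dynamic Model of a Quadrotor with a Chain of Links}\label{sec:DM}

We use the model of~\cite{GLL13}. Gravity acts along $e_3$, and $\Pi=I-e_3e_3^T$ is the horizontal projection. The quadrotor has mass $m$, inertia $J$, position $x$, attitude $R\in\SO$ and angular velocity $\Omega$. Its inputs are a thrust magnitude $f$ and a moment $M$, and the thrust force is $u=-fRe_3$. Link $i$ has length $l_i>0$, direction $q_i\in\Sph^2$ and angular velocity $\omega_i\perp q_i$, and it ends at a point mass $m_i>0$. The first link is attached at the mass center of the quadrotor. Put
\[
x_0=x,\qquad x_i=x_{i-1}+l_iq_i,\qquad v_i=\dot x_i,\qquad M_{00}=m+\sum_{i=1}^n m_i .
\]
The $j$-th time derivative is denoted by a superscript $(j)$.

\subsection{Equations of motion}

Let $T_i$ be the tension in link $i$, and let $W_i=g(m_i+\dots+m_n)$ be its value at rest. A state is \emph{taut} if all $T_i>0$. The deviations from the hanging configuration are
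\[
p_i=q_i-e_3,\qquad \tau_i=T_i-W_i,\qquad P_i=T_iq_i-W_ie_3=T_ip_i+\tau_ie_3 .
\]
A symbol without a link index denotes the sequence indexed by $1,\dots,n$, and $v_0$ is not part of $v$. Products of sequences are termwise, and every sequence is extended by zero at $n+1$. Define
\[
(\nabla y)_i=\frac{y_{i+1}-y_i}{m_i},\qquad \|y\|_l^2=\sum_{i=1}^n l_i|y_i|^2,\qquad \|y\|_m^2=\sum_{i=1}^n m_i|y_i|^2,\qquad \|y\|_*=\|\nabla y\|_m .
\]
The Euler--Lagrange equations of~\cite{GLL13}, written with their constraint forces, are
\begin{gather}
m\dot v_0=u+M_{00}ge_3+P_1,\qquad \dot v=\nabla P,\qquad l_i\dot p_i=v_i-v_{i-1},\label{eq:tr}\\
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M,\label{eq:att}
\end{gather}
where $\hat\Omega y=\Omega\times y$. We call $(x,v_0,q,\omega)$ the translational state.

\begin{prop}\label{prop:ten}
The tensions are smooth functions of the translational state and $u$. For every scalar sequence $\varphi$, they satisfy
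\begin{equation}\label{eq:ten}
\sum_{i=1}^n m_i(\nabla\tau)_i(\nabla\varphi)_i+\frac{\tau_1\varphi_1}{m}
+\frac12\sum_{i<n}m_i|(\nabla p)_i|^2(T_{i+1}\varphi_i+T_i\varphi_{i+1})
=\sum_{i=1}^n l_i\varphi_i|\dot p_i|^2-\frac{\bar u\,\varphi_1}{m},
\end{equation}
where $\bar u=M_{00}g+u\cdot q_1$.
\end{prop}
\begin{proof}See Appendix~\ref{app:ten}.\end{proof}

\subsection{Subdivision of a cable}

To compare different values of $n$, fix a payload mass $m_L>0$ and positive functions $\mu,\ell\in C^2([0,1])$. With $h=1/n$, let
\begin{equation}\label{eq:prof}
l_i=h\ell(ih)\quad(i\le n),\qquad m_i=h\mu(ih)\quad(i<n),\qquad m_n=m_L+h\mu(1).
\end{equation}
Define
\begin{equation}\label{eq:nu}
w(s)=g\Big(m_L+\int_s^1\mu\Big),\qquad \nu(s)=\frac{w(s)}{\mu(s)\ell(s)} .
\end{equation}
Then $W_i=w(ih)+O(h)$. The highest frequency that propagates near link $i<n$, called the local cutoff frequency, is $2\sqrt{W_i/(m_il_i)}\approx 2n\sqrt{\nu(ih)}$.

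\section{Control System Design for a Simplified Model}\label{sec:SM}

\subsection{Control problem}

Fix a desired position $x_d$ and let $e_x=x-x_d$. The \emph{hanging equilibrium} is the state with $e_x=0$, $q_i=e_3$, $R=I$ and zero velocities, held by $f=M_{00}g$ and $M=0$. Our goal is to stabilize it exponentially with constants that are independent of $n$.

\subsection{A limit on the decay rate}

The simplified model is \eqref{eq:tr} with $u\in\Re^3$ regarded as a free input. Only two gains contribute to its total damping.

\begin{prop}\label{prop:trace}
Let $u$ be a $C^1$ function of $(x,v_0,q,\omega)$ that equals $-M_{00}ge_3$ at the equilibrium. Let $K_v$ and $K_\omega$ be its derivatives there with respect to $v_0$ and $\omega_1$. If all eigenvalues of the linearized simplified model have real part at most $-\lambda<0$, then
\[
\lambda\le\frac{3\|K_v\|+2\|K_\omega\|/l_1}{m(4n+6)} .
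\]
\end{prop}
\begin{proof}See Appendix~\ref{app:trace}.\end{proof}

Under \eqref{eq:prof}, bounded gains therefore give at best a rate of order one. If $K_v$ is bounded and $K_\omega=0$, the rate is $O(1/n)$, however the other gains are chosen. So the angular velocity of the first link has to be fed back.

\subsection{Ideal thrust}

For positive gains $k_x,k_v,\gamma$, define
\begin{gather}
\sigma=W_1p_1-k_x\Pi e_x,\qquad e_v=v_0-\gamma\sigma,\label{eq:sig}\\
A=-M_{00}ge_3-k_xe_x-k_ve_v+m\gamma\dot\sigma,\qquad \dot\sigma=W_1\,\omega_1\times q_1-k_x\Pi v_0 .\label{eq:A}
\end{gather}
The ideal thrust $A$ involves only the quadrotor, the first link and the suspended weight $W_1$. If $u=A+d$, the first equation of \eqref{eq:tr} becomes
\begin{equation}\label{eq:ev}
m\dot e_v=P_1-k_xe_x-k_ve_v+d .
\end{equation}
It matters that $\sigma$ contains the whole vector $p_1$ and not only its horizontal part. Since $q_1\cdot\dot q_1=0$, the term $\bar u$ in \eqref{eq:ten} is then free of $\omega_1$:
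\begin{equation}\label{eq:ubar}
\bar u=-M_{00}g\,e_3\cdot p_1+q_1\cdot(d-k_xe_x-k_ve_v-m\gamma k_x\Pi v_0).
\end{equation}

\section{Controller Design for the Full Model}\label{sec:CS}

\subsection{Controller design}

For a horizontal vector $\vartheta$, let $R_0(\vartheta)$ be the rotation of least angle that takes $e_3$ to the direction of $e_3+\vartheta$. The formula $R=R_0(\vartheta)\exp(\psi\hat e_3)$, with $|\psi|<\pi$, defines coordinates $\chi=(\vartheta,\psi)$ on an open subset of $\SO$. In these coordinates $\Omega=\Gamma(\chi)\dot\chi$, where $\Gamma$ is smooth and invertible. Write $A_3=e_3\cdot A$, and let $\U$ be the set of states with $R$ in this chart and $A_3<0$. On $\U$, choose
\begin{equation}\label{eq:f}
f=-\frac{A_3}{e_3\cdot Re_3}.
\end{equation}
Then $u=A_3(e_3+\vartheta)$, so the force error $d=u-A=A_3\vartheta-\Pi A$ is horizontal.

By \eqref{eq:tr}, $\dot A$ is a smooth function of the translational state and $\vartheta$. Hence $\ddot A$ is a smooth function of the full state and does not involve $M$. As in~\cite{GLL13}, these derivatives are evaluated from the model. For positive gains $k_R,k_\Omega$, choose
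\begin{gather}
M=J(\Gamma\chi_c+\dot\Gamma\dot\chi)+\Omega\times J\Omega,\label{eq:M}\\
\chi_c=\Big(\frac{\Pi\ddot A-\ddot A_3\vartheta-2\dot A_3\dot\vartheta-k_\Omega\dot d-k_Rd}{A_3},\ -k_\Omega\dot\psi-k_R\psi\Big).\nonumber
\end{gather}
This is a smooth static feedback on $\U$. It gives $\ddot\chi=\chi_c$, that is,
\begin{equation}\label{eq:z}
\ddot d+k_\Omega\dot d+k_Rd=0,\qquad \ddot\psi+k_\Omega\dot\psi+k_R\psi=0 .
\end{equation}
Put $z=(d,\dot d,\psi,\dot\psi)$. Since $\vartheta=(d+\Pi A)/A_3$, the translational state and $z$ together are coordinates on $\U$.

The first result contains the stability conclusion of \cite[Proposition 3]{GLL13} for this controller, without any condition on the gains.

\begin{prop}\label{prop:any}
For every $n$, all positive masses and lengths, and all positive gains, the feedback \eqref{eq:f}, \eqref{eq:M} makes the hanging equilibrium locally exponentially stable.
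\end{prop}
\begin{proof}See Appendix~\ref{app:any}.\end{proof}

\subsection{Stability uniformly in the number of links}

For an integer $k\ge0$, measure the error by
\begin{equation}\label{eq:N}
N_k^2=|z|^2+\sum_{j=0}^k\Big(|e_x^{(j)}|^2+|e_v^{(j)}|^2+\|v^{(j)}\|_m^2+\|p^{(j)}\|_l^2\Big).
\end{equation}
The derivatives are taken along the closed loop, so $N_k$ is a continuous function on $\U$. The quantity $N_0^2$ is comparable to the mechanical energy of the error, and $N_k$ plays the role of a Sobolev norm with its compatibility conditions at the two ends. The main result is as follows.

\begin{prop}\label{prop:main}
Let the links be given by \eqref{eq:prof}, and suppose that
\begin{equation}\label{eq:cond}
\nu'(s)<0\quad\text{for all }s\in[0,1].
\end{equation}
Fix any positive gains $k_x,k_v,\gamma,k_R,k_\Omega$ and an integer $k\ge3$. There are constants $\delta,\lambda,C>0$, \emph{independent of $n$}, such that the following hold for every $n\ge1$ under the feedback \eqref{eq:f}, \eqref{eq:M}.
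\begin{itemize}
\item[(i)] From every taut state in $\U$ with $N_k(0)\le\delta$, the solution exists in $\U$ for all $t\ge0$ and satisfies
\[
N_k(t)\le Ce^{-\lambda t}N_k(0),\qquad T_i(t)\ge W_i/2\quad(1\le i\le n).
\]
Moreover,
\begin{gather*}
\max_i\big(|p_i|+|\omega_i|+|\tau_i|\big)+\|R-I\|+|\Omega|+|f-M_{00}g|\le Ce^{-\lambda t}N_k(0),\\
\int_0^\infty e^{2\lambda t}|M|^2\,dt\le CN_k(0)^2 .
\end{gather*}
If $k\ge4$, then also $|M(t)|\le Ce^{-\lambda t}N_k(0)$.
\item[(ii)] The energy estimate $N_0(t)\le Ce^{-\lambda t}N_0(0)$ holds for all initial states in a neighborhood of the equilibrium. The size of this neighborhood may depend on $n$.
\end{itemize}
\end{prop}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

No link is ever in compression in (i), so the motion is one that a cable can perform. By Proposition~\ref{prop:trace}, a rate independent of $n$ is the best order attainable with bounded gains in the simplified model.

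\subsection{Necessity of the slope condition}

A \emph{velocity perturbation} is an initial state that differs from the hanging equilibrium only by horizontal velocities $v_2,\dots,v_n$. At such a state all horizontal accelerations vanish, so $z=0$ and $N_0=\|v\|_m$. Under \eqref{eq:cond}, Proposition~\ref{prop:main}(ii) therefore gives
\begin{equation}\label{eq:B}
|e_x(t)|+\|p(t)\|_l\le Be^{-\lambda t}\|v(0)\|_m\qquad(t\ge0)
\end{equation}
for all small velocity perturbations, with $B/\lambda$ bounded independently of $n$. The opposite sign of $\nu'$ rules this out.

\begin{prop}\label{prop:conv}
Let the links be given by \eqref{eq:prof}, and suppose that $\nu'(s)>0$ for some $s$. There is $c>0$ such that the following holds for all large $n$. Suppose that inputs $(f,M)$ are assigned to all sufficiently small velocity perturbations, in any manner, so that \eqref{eq:B} holds with some $B,\lambda>0$. Suppose also that the state and $f$ tend to their equilibrium values, uniformly in $t$, as $\|v(0)\|_m\to0$. Then $B/\lambda\ge e^{cn}$.
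\end{prop}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

This covers every continuous static or dynamic feedback that stabilizes the equilibrium, even if it uses all the links and its gains depend on $n$.

\section{Examples}\label{sec:EX}

\subsection{Subdivisions}

For a homogeneous cable of length $L$ cut into equal links, $\mu$ is constant and $\ell=L$. Then $\nu'=-g/L$, so \eqref{eq:cond} holds for every cable mass and every payload mass $m_L>0$.

If a cable of constant density $\rho$ is cut unequally, then $\mu=\rho\ell$, and \eqref{eq:cond} reads $\ell'>-g\rho\ell^2/(2w)$. Proposition~\ref{prop:conv} applies when the links shorten toward the payload faster than this at some point.

Every cable with a positive $C^2$ density $\rho(r)$, $0\le r\le L$, has a subdivision that satisfies \eqref{eq:cond}. Take $\Lambda>0$ with $2\Lambda\ge\max(-\rho'/\rho)$, and define $r(s)$ by $e^{-\Lambda r}=1-(1-e^{-\Lambda L})s$. Let $\ell=r'$ and $\mu=\rho(r)\ell$. Then $\ell$ is proportional to $e^{\Lambda r}$, and
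\[
\frac{d\log\nu}{dr}=-\frac{g\rho}{w}-\frac{\rho'}{\rho}-2\Lambda<0 .
\]

\subsection{Initial states}

The region in Proposition~\ref{prop:main}(i) contains position errors and deformations of a fixed size as $n\to\infty$.

\begin{prop}\label{prop:init}
Assume \eqref{eq:prof}, and fix the gains. Let $\bar q\in C^3([0,1],\Sph^2)$ equal $e_3$ on $[0,s_0]\cup[1-s_0,1]$, where $s_0>0$. Consider the state with $q_i=\bar q(ih)$, $R=I$ and all velocities zero, and put $\varepsilon=|e_x|+\|\bar q-e_3\|_{C^3}$. There are $\varepsilon_0,C>0$, independent of $n$, such that for $\varepsilon\le\varepsilon_0$ and $n\ge3/s_0$ this state lies in $\U$, is taut, and has $N_3\le C\varepsilon$.
\end{prop}
\begin{proof}See Appendix~\ref{app:init}.\end{proof}

\section{Conclusions}

For a smoothly subdivided cable with a payload, the sign of $\nu'$ decides whether the local stability of the link model survives refinement. When $\nu'<0$, one set of gains gives a decay rate, an overshoot and a radius of attraction in $N_k$ that are the same for all $n$. When $\nu'>0$ somewhere, no controller operating near hover keeps the ratio of overshoot to decay rate bounded. The results are local and assume an exact model. The borderline case $\max\nu'=0$ and the cable without a payload, whose tension vanishes at the free end, remain open.

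\section*{APPENDIX}
\setcounter{subsection}{0}

We repeatedly use summation by parts, for sequences $y_1,\dots,y_n$ and $V_0,\dots,V_n$:
\begin{equation}\label{eq:sbp}
\sum_{i=1}^n y_i\cdot(V_i-V_{i-1})=-y_1\cdot V_0-\sum_{i=1}^n m_i(\nabla y)_i\cdot V_i .
\end{equation}

\subsection{Proof for Proposition \ref{prop:ten}}\label{app:ten}

Differentiating $|q_i|^2=1$ twice gives $q_i\cdot(\dot v_i-\dot v_{i-1})=-l_i|\dot p_i|^2$. Also $\dot v_i-ge_3=(\nabla(Tq))_i$ for $i\ge1$, and $\dot v_0-ge_3=(u+T_1q_1)/m$. Multiply the first identity by $\varphi_i$, sum, and use \eqref{eq:sbp}:
\[
\sum_i m_i(\nabla(Tq))_i\cdot(\nabla(\varphi q))_i+\frac{T_1\varphi_1}{m}=\sum_i l_i\varphi_i|\dot p_i|^2-\frac{(u\cdot q_1)\varphi_1}{m}.
\]
The left side is a positive definite bilinear form in $(T,\varphi)$, which proves smoothness. For $i<n$, substitute $q_i\cdot q_{i+1}=1-\frac12m_i^2|(\nabla p)_i|^2$. Since $\nabla W=-g$, we have $\sum_i m_i(\nabla W)_i(\nabla\varphi)_i=g\varphi_1$. With $mg+W_1=M_{00}g$, this gives \eqref{eq:ten}.

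\subsection{Proof for Proposition \ref{prop:trace}}\label{app:trace}

Use the coordinates $e_x$, $\theta_i=\Pi q_i$ and their derivatives, which number $4n+6$. Let $\delta u=u+M_{00}ge_3$. The linearized equations are
\[
m\Pi\ddot x=W_1\theta_1+\Pi\delta u,\qquad M_{00}\,e_3\cdot\ddot x=e_3\cdot\delta u,\qquad \Pi\dot v=\nabla(W\theta),\qquad l_i\ddot\theta_i=\Pi(\dot v_i-\dot v_{i-1}).
\]
The input enters only $\ddot x$ and $\ddot\theta_1$, and velocities appear in the accelerations only through $\delta u$. To first order, $\dot\theta_1$ is a rotation of $\omega_1$. Hence the trace of the closed-loop matrix has modulus at most $3\|K_v\|/m+2\|K_\omega\|/(ml_1)$. This trace is the sum of the $4n+6$ eigenvalues, and the claim follows.

\subsection{Proof for Proposition \ref{prop:any}}\label{app:any}

Linearize in the coordinates formed by the translational state and $z$. The $z$-equation \eqref{eq:z} is autonomous and Hurwitz, so it suffices to consider $z=0$. To first order, $p_i$ and $\sigma$ are horizontal and all masses have the same vertical velocity. The vertical error $\zeta=e_3\cdot e_x$ obeys the stable equation $M_{00}\ddot\zeta+k_v\dot\zeta+k_x\zeta=0$. Let
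\[
\mathcal E_{\rm lin}=\tfrac12\Big(\|v\|_m^2+\sum_i l_iW_i|p_i|^2+m|e_v|^2+k_x|e_x|^2\Big).
\]
By \eqref{eq:tr}, \eqref{eq:ev} and \eqref{eq:sbp}, the linearized system satisfies, for any $z$,
\begin{equation}\label{eq:Elin}
\dot{\mathcal E}_{\rm lin}=-\gamma\sigma\cdot(P_1-k_xe_x)-k_v|e_v|^2+e_v\cdot d=-\gamma|\sigma|^2-k_v|e_v|^2+e_v\cdot d .
\end{equation}
Consider a horizontal motion with $z=0$ and $\sigma\equiv e_v\equiv0$. Then $v_0\equiv0$, so $e_x$ and $p_1$ are constant. If $v_{i-1}\equiv0$ and $p_i$ is constant, then $v_i\equiv0$, and hence $W_{i+1}p_{i+1}=W_ip_i$. By induction all $W_ip_i$ are equal to the zero term at $n+1$. Thus $p=0$ and $e_x=0$. By LaSalle's principle the linearization is Hurwitz, and local exponential stability follows~\cite{Kha02}.

\subsection{Proof for Proposition \ref{prop:main}}\label{app:main}

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are independent of $n$. Write $N=N_k$ and
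\[
D=N+|p_1^{(k)}|+|p_n^{(k)}|,\qquad \Delta=|z|+\sum_{j=0}^k\big(|e_v^{(j)}|+|\sigma^{(j)}|\big).
\]
By \eqref{eq:sig} and \eqref{eq:z}, for $j\le k$,
\[
|v_0^{(j)}|+|d^{(j)}|\le C\Delta\le CD .
\]
By \eqref{eq:prof}, all $l_i$, and the $m_i$ with $i<n$, are comparable to $h$, while $m_n$ is comparable to $1$. Therefore $\|y\|_m$ is comparable to $\|y\|_l+|y_n|$, and
\begin{equation}\label{eq:alg}
\|y\|_\infty\le C\|y\|_*,\qquad \|yy'\|_*\le C\|y\|_*\|y'\|_* .
\end{equation}
From \eqref{eq:tr} and \eqref{eq:sbp},
\begin{equation}\label{eq:dual}
\Big|\sum_i l_i\,y_i\cdot p_i^{(j+1)}\Big|\le C\|y\|_*D\qquad(j\le k).
\end{equation}

\subsubsection*{1) Estimates of the tension}

\begin{lemma}\label{lem}
There is $\delta_0\in(0,1]$, independent of $n$, such that at every taut state of $\U$ with $N\le\delta_0$:
\begin{itemize}
\item[(a)] $T_i\ge W_i/2$, and $\|p^{(j)}\|_*+\|\tau^{(j)}\|_*\le CN$ for $j\le k-1$;
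\item[(b)] $(T_i-T_{i+1})/m_i=g+O(N)$ for $i<n$;
\item[(c)] $\|\tau^{(k)}\|_*\le CD$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:tr}, $\|P^{(j)}\|_*=\|v^{(j+1)}\|_m\le N$ for $j\le k-1$. For small $\delta_0$, we thus have $|P_i|\le gm_L/2\le W_i/2$. The forces $F_i=T_iq_i=W_ie_3+P_i$ then lie in a fixed compact convex set that excludes the origin. Tautness gives $T_i=|F_i|\ge W_i/2$ and $q_i=F_i/|F_i|$.

Hence $(p_i,\tau_i)=\Phi(W_i,P_i)P_i$ for a fixed smooth matrix function $\Phi$. Any fixed smooth function of $(W_i,P_i)$ defines a sequence with bounded $\|\cdot\|_*$ norm, because $\|W\|_*$ and $\|P\|_*$ are bounded. Each term of the $j$-th time derivative is such a sequence multiplied by one or more of $P,\dots,P^{(j)}$. Now apply \eqref{eq:alg}.

(b) We have $\|\dot v\|_\infty\le|\dot v_n|+\sum_i l_i|\ddot p_i|\le CN$. Since $T_i=|F_i|$,
\[
q_{i+1}\cdot(F_i-F_{i+1})\le T_i-T_{i+1}\le q_i\cdot(F_i-F_{i+1}).
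\]
Substitute $F_i-F_{i+1}=m_i(ge_3-\dot v_i)$ and use (a).

(c) Differentiate \eqref{eq:ten} $k$ times with $\varphi$ fixed. We bound every term except the first two.

By \eqref{eq:ubar} and (a), $|\bar u^{(k)}|\le CD$.

The sum containing $|\dot p_i|^2$ produces terms $\sum_i l_i\varphi_i\,p_i^{(j_1)}\cdot p_i^{(j_2)}$ with $j_1+j_2=k+2$ and $j_1,j_2\ge1$. If $j_1,j_2\le k$, the term is at most $\|\varphi\|_\infty N^2$. Otherwise it is at most $C\|\varphi\dot p\|_*D\le C\|\varphi\|_*D$, by \eqref{eq:dual}.

In the sum containing $|\nabla p|^2$, the terms in which neither factor $\nabla p$ receives all $k$ derivatives are at most $CN^2(1+\|\tau^{(k)}\|_*)\|\varphi\|_*$, by (a). The remaining term is
\[
\sum_{i<n}y_i\cdot\big(p^{(k)}_{i+1}-p^{(k)}_i\big),\qquad y_i=(T_{i+1}\varphi_i+T_i\varphi_{i+1})(\nabla p)_i .
\]
Integrating the derivative of $F\mapsto F/|F|$ along the segment from $F_i$ to $F_{i+1}$ gives
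\[
(\nabla p)_i=\Psi(F_i,F_{i+1})(\dot v_i-ge_3)\qquad(i<n),
\]
with $\Psi$ fixed and smooth. We also have $|F_{i+1}-F_i|\le Ch$ for $i<n$, and $\dot v_i-\dot v_{i-1}=l_i\ddot p_i$. Thus $|y_i|\le C\|\varphi\|_\infty$, and for $1<i<n$,
\[
|y_i-y_{i-1}|\le C\big(|\varphi_{i+1}-\varphi_i|+|\varphi_i-\varphi_{i-1}|\big)+Ch\|\varphi\|_\infty(1+|\ddot p_i|).
\]
It follows that $h^{-1}\sum_{1<i<n}|y_i-y_{i-1}|^2\le C\|\varphi\|_*^2$. After summation by parts, the remaining term is at most
\[
C\|\varphi\|_*\big(|p_1^{(k)}|+|p_n^{(k)}|+\|p^{(k)}\|_l\big)\le C\|\varphi\|_*D .
\]

Finally, take $\varphi$ to be the value of $\tau^{(k)}$ at the given state. This yields $\|\tau^{(k)}\|_*\le CD+CN^2\|\tau^{(k)}\|_*$, and (c) follows for small $\delta_0$.
\end{proof}

In steps 2--4, the state is as in Lemma~\ref{lem}.

\subsubsection*{2) Energy}

Fix $j\in\{0,\dots,k\}$, and write
\[
X=e_x^{(j)},\quad E=e_v^{(j)},\quad S=\sigma^{(j)},\quad V_i=v_i^{(j)},\quad Q=p^{(j)},\quad Z=P^{(j)},\quad Y=TQ .
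\]
The differentiated equations are
\begin{equation}\label{eq:j}
\begin{gathered}
\dot V=\nabla Z,\qquad l_i\dot Q_i=V_i-V_{i-1},\qquad \dot X=V_0=E+\gamma S,\\
S=W_1Q_1-k_x\Pi X,\qquad m\dot E=Z_1-k_xX-k_vE+d^{(j)} .
\end{gathered}
\end{equation}
By Leibniz's rule and Lemma~\ref{lem},
\begin{equation}\label{eq:r}
Z=Y+\tau^{(j)}e_3+r,\qquad r=\sum_{j_1=1}^j\binom{j}{j_1}\tau^{(j_1)}p^{(j-j_1)},\qquad \|r\|_*\le CND .
\end{equation}
In particular, $\|Z\|_m+|Z_1|+|\dot E|\le CD$.

The term $\tau^{(j)}e_3$ is not quadratically small, but it is vertical, and $e_3\cdot p_i=-\frac12|p_i|^2$. In each term of the $j$-th derivative of this identity, one factor has order at most $k-1$. Hence
\begin{equation}\label{eq:vert}
\|e_3\cdot Q\|_l\le CN^2,\qquad |e_3\cdot S|=W_1|e_3\cdot Q_1|\le CND .
\end{equation}

Define $\mathcal E_j=\frac12\big(\|V\|_m^2+\sum_i l_iT_i|Q_i|^2+m|E|^2+k_x|X|^2\big)$. From \eqref{eq:j} and \eqref{eq:sbp},
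\[
\dot{\mathcal E}_j=-\gamma S\cdot(Z_1-k_xX)-k_v|E|^2+E\cdot d^{(j)}+\frac12\sum_i l_i\dot\tau_i|Q_i|^2-\sum_i l_i\big(r_i+\tau_i^{(j)}e_3\big)\cdot\dot Q_i .
\]
Here
\[
Z_1-k_xX=S+\tau_1Q_1+r_1+(\tau_1^{(j)}-k_xe_3\cdot X)e_3,
\]
so the first term is $-\gamma|S|^2+O(ND^2)$ by \eqref{eq:vert}. The sum with $\dot\tau$ is $O(N^3)$, and the sum with $r$ is $O(ND^2)$ by \eqref{eq:dual}. For the last sum, use
\[
e_3\cdot\dot Q_i=-\sum_{j_1=0}^j\binom{j}{j_1}p_i^{(j_1)}\cdot p_i^{(j+1-j_1)} .
\]
The terms with $j_1\ge1$ contribute $O(N^2D)$. The term with $j_1=0$ contributes at most $C\|\tau^{(j)}p\|_*D=O(ND^2)$, again by \eqref{eq:dual}. Therefore
\[
\dot{\mathcal E}_j=-\gamma|S|^2-k_v|E|^2+E\cdot d^{(j)}+O(ND^2).
\]
Let $z^T\Theta z$ be a strict quadratic Lyapunov function for \eqref{eq:z}, scaled to absorb the terms $E\cdot d^{(j)}$. Then $\mathcal E=z^T\Theta z+\sum_j\mathcal E_j$ satisfies
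\begin{equation}\label{eq:E}
cN^2\le\mathcal E\le CN^2,\qquad \dot{\mathcal E}\le-c\Delta^2+CND^2 .
\end{equation}

\subsubsection*{3) Multipliers}

The dissipation in \eqref{eq:E} involves only the top of the cable. We now recover the rest of the error. Let $n\ge3$, and let $\Rem$ denote any quantity of size
\[
O\big(\Delta D+(N+h)D^2\big).
\]
For a positive $a\in C^2([0,1])$, define
\begin{equation}\label{eq:ab}
\alpha=-\frac1\mu\Big(\frac{aw}{\ell}\Big)',\qquad \beta=-\frac w\ell\Big(\frac a\mu\Big)' .
\end{equation}
For $j=0$, take $a=e^{-\Lambda s}$ with $\Lambda$ so large that $\alpha,\beta>0$, and put $b=0$. For $j\ge1$, take $a=1$ and put $b=(\beta-\alpha)/2$. In the second case $\alpha+\beta=-\nu'$, so $\alpha+b=\beta-b=-\nu'/2$. By \eqref{eq:cond}, in both cases
\begin{equation}\label{eq:pos}
\alpha+b\ge c,\qquad \beta-b\ge c\qquad\text{on }[0,1].
\end{equation}

\emph{First multiplier.} Put $a_i=a(ih)$, $\bar a_i=(a_i+a_{i-1})/2$ and $\kappa_i=hT_i/l_i$, with $\kappa_{n+1}=0$. Define
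\[
G=h\sum_{i=1}^n a_i(Y_i+Y_{i+1})\cdot V_i+\frac{a_0hT_1}{2\gamma W_1}|V_0|^2 .
\]
Differentiating the factors $V_i$ in the sum gives
\[
\sum_{i=1}^n\frac{ha_i}{m_i}\big(|Y_{i+1}|^2-|Y_i|^2\big)+\Rem .
\]
Indeed, by \eqref{eq:r} and \eqref{eq:vert}, the error is at most $C(\|Q\|_l\|r\|_*+\|e_3\cdot Q\|_l\|\tau^{(j)}\|_*)\le CN^2D$.

Next, $h\dot Y_i=\kappa_i(V_i-V_{i-1})+h\dot\tau_iQ_i$. Differentiating the factors $Y_i$ and shifting the index gives
\[
\sum_{i=1}^n\kappa_i(V_i-V_{i-1})\cdot(a_iV_i+a_{i-1}V_{i-1})-a_0hT_1\dot Q_1\cdot V_0+\Rem .
\]
We have the identity
\[
(V_i-V_{i-1})\cdot(a_iV_i+a_{i-1}V_{i-1})=\bar a_i\big(|V_i|^2-|V_{i-1}|^2\big)+\tfrac12(a_i-a_{i-1})|V_i-V_{i-1}|^2 .
\]
Its last term vanishes for $j\ge1$. For $j=0$, it contributes $O(h^2N^2)$ to the sum, because $V_i-V_{i-1}=l_i\dot p_i$.

Finally, $\dot V_0=\gamma W_1\dot Q_1+\dot E-\gamma k_x\Pi V_0$ and $|V_0|\le C\Delta$. So the derivative of the last term of $G$ is $a_0hT_1\dot Q_1\cdot V_0+\Rem$, which cancels the boundary term above. Altogether,
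\begin{equation}\label{eq:G}
\dot G=\sum_{i=1}^n(\kappa_i\bar a_i-\kappa_{i+1}\bar a_{i+1})|V_i|^2+\sum_{i=2}^n h\Big(\frac{a_{i-1}}{m_{i-1}}-\frac{a_i}{m_i}\Big)|Y_i|^2-\frac{ha_1}{m_1}|Y_1|^2+\Rem .
\end{equation}
By Lemma~\ref{lem}(a),(b), Taylor's formula and $w'=-g\mu$,
\begin{align*}
\kappa_i\bar a_i-\kappa_{i+1}\bar a_{i+1}&=\big(\alpha(ih)+O(N+h)\big)m_i&&(i<n),\\
h\Big(\frac{a_{i-1}}{m_{i-1}}-\frac{a_i}{m_i}\Big)|Y_i|^2&=\big(\beta(ih)+O(N+h)\big)l_iT_i|Q_i|^2&&(1<i<n).
\end{align*}
For large $n$, the coefficients of $|V_n|^2$ and $|Y_n|^2$ in \eqref{eq:G} are at least $c$, because $T_n\ge gm_L/2$ and $h/m_n\to0$.

\emph{Second multiplier.} For $j=0$, put $H=0$. For $j\ge1$, let $U_i=v_i^{(j-1)}$, so that $U_i-U_{i-1}=l_iQ_i$. Put $b_i=b(ih)$ for $0\le i<n$ and $b_n=0$, and define $H=\sum_{i=1}^n b_im_iV_i\cdot U_i$. By \eqref{eq:sbp},
\[
\dot H=\sum_{i=1}^n b_im_i|V_i|^2-\sum_{i=1}^n Z_i\cdot\big(b_{i-1}l_iQ_i+(b_i-b_{i-1})U_i\big)-b_0Z_1\cdot U_0 .
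\]
Here $|U_0|\le C\Delta$. Also $|b_i-b_{i-1}|\le Cm_i$ for every $i$, including $i=n$. Using \eqref{eq:r} and \eqref{eq:vert}, and moving $l_1|Q_1|^2$ and $l_n|Q_n|^2$ into $\Rem$, we obtain
\begin{equation}\label{eq:H}
\dot H=\sum_{i<n}b(ih)m_i|V_i|^2-\sum_{1<i<n}b(ih)l_iT_i|Q_i|^2+O\big(D\|v^{(j-1)}\|_m\big)+\Rem .
\end{equation}

\emph{Third multiplier.} Define $\mathcal I=X\cdot(mE+\sum_i m_iV_i)$. By \eqref{eq:j}, the derivative of the bracket is $-k_xX-k_vE+d^{(j)}$. Hence
\begin{equation}\label{eq:I}
\dot{\mathcal I}=-k_x|X|^2+\Rem .
\end{equation}

Let $D_j^2=|X|^2+\|V\|_m^2+\|Q\|_m^2+|Q_1|^2$, and $D_{-1}=0$. Put $\mathcal K_j=-G-H+C_1\mathcal I$. Since $|Q_1|^2\le C(|X|^2+\Delta^2)$, the relations \eqref{eq:pos}--\eqref{eq:I} show that, for a large constant $C_1$ and all large $n$,
\begin{equation}\label{eq:K}
\dot{\mathcal K}_j\le-cD_j^2+CDD_{j-1}+C\big(\Delta D+(N+h)D^2\big).
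\end{equation}
Also $|\mathcal K_j|\le CN^2$. For the last term of $G$, this follows from $h|V_0|^2\le C(|E|^2+|X|^2+l_1|Q_1|^2)$.

\subsubsection*{4) Lyapunov function}

We have $D^2\le C(\Delta^2+\sum_jD_j^2)$. Let $\mathcal K=\sum_jc_j\mathcal K_j$ with weights $c_j\ge1$ and $c_k=1$. With the constants of \eqref{eq:K},
\[
c_jCDD_{j-1}\le\frac c2\,c_{j-1}D_{j-1}^2+\frac{C^2c_j^2}{2c\,c_{j-1}}D^2 .
\]
Choose $c_{k-1},\dots,c_0$ in turn, independently of $n$, so that the coefficients of $D^2$ are as small as required. Then apply Young's inequality to $\Delta D$. This gives
\[
\dot{\mathcal K}\le-cD^2+C\Delta^2+C(N+h)D^2 .
\]
Fix $n_0$ so that for $n\ge n_0$ the term $ChD^2$ is absorbed. By \eqref{eq:E}, for a small constant $\epsilon>0$, the function $\mathcal V=\mathcal E+\epsilon\mathcal K$ satisfies $\dot{\mathcal V}\le-cD^2+CND^2$ and is comparable to $N^2$. Since $D\ge N$, there are $\delta_1\le\delta_0$ and $\lambda>0$, independent of $n\ge n_0$, such that
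\begin{equation}\label{eq:V}
cN^2\le\mathcal V\le CN^2,\qquad \dot{\mathcal V}\le-2\lambda\mathcal V-cD^2
\end{equation}
at all taut states of $\U$ with $N\le\delta_1$.

By Lemma~\ref{lem}, $\sigma^{(j)}=O(N)$ for $j\le k-1$, and $\sigma^{(k)}=O(D)$. Since $k\ge3$, both $A+M_{00}ge_3$ and $\dot A$ are $O(N)$. Also $\ddot A=O(D)$, and $\ddot A=O(N)$ if $k\ge4$. Decrease $\delta_1$ so that $A_3\le-M_{00}g/2$ and $|\psi|\le1$. From $\vartheta=(d+\Pi A)/A_3$ we get
\begin{equation}\label{eq:ctl}
|\chi|+|\dot\chi|+|f-M_{00}g|\le CN,\qquad |M|\le CD,\qquad |M|\le CN\ \text{ if }k\ge4 .
\end{equation}

Now start from a taut state with $N(0)\le\delta$. As long as the solution is taut, lies in $\U$ and has $N\le\delta_1$, \eqref{eq:V} gives
\[
e^{2\lambda t}N(t)^2+\int_0^te^{2\lambda t'}D^2\,dt'\le CN(0)^2 .
\]
If $\delta$ is small, then $N\le\delta_1/2$ on this interval, and $T_i\ge W_i/2$. By \eqref{eq:ctl}, the solution stays in a compact subset of $\U$. So none of the three conditions can fail at a finite time. Together with Lemma~\ref{lem}(a) and \eqref{eq:ctl}, this proves (i) for $n\ge n_0$.

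For each of the finitely many $n<n_0$, a state with small $N$ is close to the equilibrium. Near the equilibrium, $N$ is comparable to the distance from it, and all the quantities estimated in (i) are bounded by a multiple of that distance. Proposition~\ref{prop:any} then gives (i) for these $n$, after decreasing $\delta,\lambda$ and increasing $C$.

\subsubsection*{5) The energy estimate}

Let $\dot\xi=\mathcal A\xi$ be the linearized closed loop, with the norm $\|\xi\|^2=\mathcal E_{\rm lin}+z^T\Theta z$. This norm is equivalent to the linearization of $N_0$, uniformly in $n$. It does not increase along the linear flow, by \eqref{eq:Elin} and the choice of $\Theta$. Hence
\[
\|(I-\mathcal A)^{-1}\|\le1,\qquad \|\mathcal A(I-\mathcal A)^{-1}\|\le2 .
\]
The linearization of $N_k$ is uniformly equivalent to $\sum_{j\le k}\|\mathcal A^j\xi\|$. Apply (i) to initial states tending to the equilibrium in the direction $\xi$. In the limit,
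\[
\sum_{j\le k}\|\mathcal A^je^{t\mathcal A}\xi\|\le Ce^{-\lambda t}\sum_{j\le k}\|\mathcal A^j\xi\| .
\]
Take $\xi=(I-\mathcal A)^{-k}\xi'$. Then
\[
\|e^{t\mathcal A}\xi'\|=\|(I-\mathcal A)^ke^{t\mathcal A}\xi\|\le Ce^{-\lambda t}\|\xi'\|,
\]
with $C$ independent of $n$. For each $n$, the nonlinear system differs from its linearization by quadratic terms. Variation of constants and Gronwall's inequality give (ii) in a small enough neighborhood, with rate $\lambda/2$ and a constant independent of $n$. Renaming $\lambda/2$ as $\lambda$ completes the proof.

\subsection{Proof for Proposition \ref{prop:conv}}\label{app:conv}

There are $0<s_1<s_2<s_3<1$ and $c_0>0$ with $\nu(s_3)\ge(1+c_0)\max_{[s_1,s_2]}\nu$. Let $i_0=\lceil s_1n\rceil$ and $K_i=W_i/l_i$, with $K_{n+1}=0$. Consider the eigenvalue problem of the chain pinned at $i_0$:
\[
K_{i+1}(\varphi_{i+1}-\varphi_i)-K_i(\varphi_i-\varphi_{i-1})=-\varpi^2m_i\varphi_i\quad(i_0<i\le n),\qquad \varphi_{i_0}=0 .
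\]
Take the largest eigenvalue $\varpi^2$, and normalize $\sum_{i>i_0}m_i\varphi_i^2=1$. Test the Rayleigh quotient with the sequence equal to $(-1)^i$ on $\lfloor\sqrt n\rfloor$ consecutive indices near $s_3n$, and zero elsewhere. This gives $\varpi^2\ge(4\nu(s_3)-o(1))n^2$. Uniformly for $i_0<i\le s_2n$, we therefore have
\[
\varpi^2m_i/K_{i+1}\ge4(1+c_0)-o(1),\qquad K_i/K_{i+1}=1+o(1).
\]
Let $\tilde\varphi_i=\pm(-1)^i\varphi_i$, with the sign chosen so that $\tilde\varphi_{i_0+1}\ge0$. Then
\[
K_{i+1}\tilde\varphi_{i+1}=(\varpi^2m_i-K_i-K_{i+1})\tilde\varphi_i-K_i\tilde\varphi_{i-1}.
\]
If $0\le\tilde\varphi_{i-1}\le\tilde\varphi_i$ in this range and $n$ is large, then $\tilde\varphi_{i+1}\ge(1+c_0)\tilde\varphi_i$. By induction the growth continues over the whole range. Since $|\varphi_i|\le C\sqrt n$ and $K_i\le Cn$, there is $c_1>0$ with
\begin{equation}\label{eq:small}
K_{i_0+1}|\varphi_{i_0+1}|\le Ce^{-c_1n}.
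\end{equation}

Use the velocity perturbation $v_i(0)=\varepsilon\varphi_ie_1$ for $i>i_0$, with the other velocities zero. Then $\|v(0)\|_m=\varepsilon$. Let $y_i=e_1\cdot(x_i-x_d)$ and $\theta_i=e_1\cdot q_i$. The nonlinear equations \eqref{eq:tr} give, exactly,
\[
m_i\ddot y_i=K_{i+1}(y_{i+1}-y_i)-K_i(y_i-y_{i-1})+\tau_{i+1}\theta_{i+1}-\tau_i\theta_i .
\]
So $\eta=\sum_{i>i_0}m_i\varphi_iy_i$ satisfies $\eta(0)=0$, $\dot\eta(0)=\varepsilon$, and
\[
\ddot\eta+\varpi^2\eta=\mathfrak f,\qquad |\mathfrak f|\le K_{i_0+1}|\varphi_{i_0+1}||y_{i_0}|+C_n\|\tau\|_\infty\|p\|_l ,
\]
where $C_n$ depends on $n$ but not on $\varepsilon$. Since $|y_i|\le|e_x|+C\|p\|_l$, \eqref{eq:B} and \eqref{eq:small} imply that $\eta(t)\to0$ and
\[
\int_0^\infty|\mathfrak f|\,dt\le\Big(Ce^{-c_1n}+C_n\sup_t\|\tau\|_\infty\Big)\frac{B\varepsilon}{\lambda}.
\]
The complex amplitude $e^{-\mathrm i\varpi t}(\dot\eta+\mathrm i\varpi\eta)$ starts at $\varepsilon$ and has derivative $e^{-\mathrm i\varpi t}\mathfrak f$. It therefore converges, and its limit is zero because $\eta\to0$. Hence $\varepsilon\le\int_0^\infty|\mathfrak f|\,dt$.

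By Proposition~\ref{prop:ten} and the hypothesis on the state and $f$, we have $\sup_t\|\tau\|_\infty\to0$ as $\varepsilon\to0$. Dividing by $\varepsilon$ and taking the limit gives $B/\lambda\ge e^{c_1n}/C$. This proves the claim with $c=c_1/2$.

\subsection{Proof for Proposition \ref{prop:init}}\label{app:init}

All quantities are evaluated at $t=0$. Since $A=-M_{00}ge_3+O(\varepsilon)$, the state lies in $\U$. Put $\theta=\Pi p$. We have $\dot p=0$, and $p_i=0$ for $i\le3$ and $i\ge n-3$. Since $\vartheta=\dot\vartheta=0$, both $\Pi u$ and $\Pi\dot u$ vanish. Hence $\Pi\dot v_0=\Pi\ddot v_0=0$, and for $j=0,1$,
\begin{equation}\label{eq:th}
l_i\theta_i^{(j+2)}=(\nabla(T^{(j)}\theta))_i-(\nabla(T^{(j)}\theta))_{i-1},\qquad e_3\cdot p_i^{(j+2)}=-\frac{\theta_i\cdot\theta_i^{(j+2)}}{e_3\cdot q_i},
\end{equation}
where the term with index $0$ is zero. So $p_i^{(j)}=0$ for $j\le3$ whenever $i\le2$ or $i\ge n-2$. It follows that $d=O(\varepsilon)$ and $\dot d=0$, so $z=O(\varepsilon)$. By \eqref{eq:ubar},
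\[
\bar u^{(j)}=-e_3\cdot\big(k_xe_x^{(j)}+k_ve_v^{(j)}\big)\qquad(j\le2).
\]

We proceed by induction on $j=0,1,2$, starting from $|e_x|+|e_v|+\|p\|_*\le C\varepsilon$. Suppose that $e_x^{(j)}$ and $e_v^{(j)}$ are $O(\varepsilon)$. If $j=2$, suppose also that $\|\ddot p\|_*\le C\varepsilon$, which the step $j=0$ will provide. Differentiate \eqref{eq:ten} $j$ times, and take $\varphi=\tau^{(j)}$. Using $\dot p=0$, we get
\[
\|\tau^{(j)}\|_*\le C\varepsilon+C\varepsilon^2\|\tau^{(j)}\|_* .
\]
Thus $\|\tau^{(j)}\|_*\le C\varepsilon$ for small $\varepsilon_0$. Then \eqref{eq:ev} and $\dot e_x=e_v+\gamma\sigma$ show that $e_x^{(j+1)}$ and $e_v^{(j+1)}$ are $O(\varepsilon)$.

For $j=0,1$, also take $\varphi$ to be the unit sequence at $i\ge2$. This gives
\[
(\nabla\tau^{(j)})_i-(\nabla\tau^{(j)})_{i-1}=\tfrac12\Big(m_i|(\nabla p)_i|^2\,T^{(j)}_{i+1}+m_{i-1}|(\nabla p)_{i-1}|^2\,T^{(j)}_{i-1}\Big).
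\]
Summing upward from $(\nabla\tau^{(j)})_n=-\tau_n^{(j)}/m_n=O(\varepsilon)$ gives $\|\nabla\tau^{(j)}\|_\infty\le C\varepsilon$. The same identity then shows that the difference quotients of $\tau^{(j)}$ with step $h$, up to order three and away from the ends, are $O(\varepsilon)$. Those of $W$ are bounded, because $\mu\in C^2$. Hence $T^{(j)}\theta$, which vanishes near both ends, has difference quotients of size $O(\varepsilon)$ up to order three. By \eqref{eq:th}, $\|p^{(j+2)}\|_*\le C\varepsilon$. This completes the induction.

Finally, \eqref{eq:alg} gives $\|v^{(j+1)}\|_m=\|P^{(j)}\|_*\le C\varepsilon$ for $j\le2$. Therefore $N_3\le C\varepsilon$. The state is taut because $\|\tau\|_\infty\le C\varepsilon$ and $W_i\ge gm_L$.

\end{document}
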